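# The Limits of Separable Reformulation for a Convex Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

Hijazi, Bonami and Ouorou showed that outer approximation can need $2^n$ iterations to prove that a ball contains no binary point, while a separable extended formulation needs two linearization points. They proposed making other convex quadratic constraints separable as well. We study how far this remedy can go. For infinitely many $n$, we construct one convex quadratic constraint in $n$ binary variables, of polynomial encoding length, for which every separable reformulation needs more than $2^{n/4}/(4\sqrt n)$ cuts to prove infeasibility. We then consider quadratic forms with eigenvalues in $[1/2,3/2]$, written as sums of $m\ge n$ squares. Up to factors polynomial in $n$, accuracy $\varepsilon$ on the binary points requires $\min\{2^n,1/\varepsilon\}^{\Theta(n/m)}$ tangents per square in the worst case. Our exponential examples are violated by an exponentially small relative amount, as they must be.

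*Key words:* Mixed-Integer Nonlinear Programming, Outer Approximation, Extended Formulations, Lower Bounds.

## 1 Introduction

The outer approximation algorithm of Duran and Grossmann (1986) solves a convex Mixed-Integer NonLinear Program (MINLP) through mixed-integer linear relaxations built from tangents. Hijazi et al. (2014) gave a ball containing no binary point for which $2^n$ tangents are necessary. Following Tawarmalani and Sahinidis (2005), they then linearized each univariate term of the constraint separately, after which two points suffice. They closed by suggesting that general convex quadratic constraints be handled through a spectral decomposition.

In this paper, we examine that suggestion and its natural variants on sets of the form

$$\{x\in\{0,1\}^n:\ q(x)\le 0\},\qquad q(x)=x^TQx+c^Tx+c_0,\quad Q\succeq0. \tag{BQ}$$

A *separable reformulation* writes $q$, on the unit cube, as a sum of univariate convex functions of affine forms. The main case is a *reformulation with $m$ squares*, given by an identity $x^TQx=\sum_{j=1}^m(a_j^Tx)^2$. Spectral and Cholesky decompositions use at most $n$ squares, but we allow any number and any real vectors $a_j$.

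We prove three main results. First, we give an explicit empty set (BQ) for which all separable reformulations need exponentially many cuts (Theorems 2.4 and 5.1). The worst case is therefore $2^{\Theta(n)}$ with or without reformulation.

Second, for eigenvalues in $[1/2,3/2]$, we determine the trade-off between the number of squares and the number of tangents (Theorem 3.1). For example, exactness on the binary points takes $2^{(1+o(1))n^2/(2m)}$ tangents per square in the worst case when $n\ll m\ll n^2/\log n$. Reformulations with $O(n)$ squares, including the spectral one, can need exponentially many iterations even at condition number $1+O(1/n)$ (Theorem 3.3).

Third, with any number of squares, the worst-case number of tangents grows as the square root of the condition number, up to factors polynomial in $n$ (Theorem 4.1).

The separable extended formulation was carried over to second-order cones by Vielma et al. (2017) and to general conic models by Lubin et al. (2018). Both papers illustrate its strength on the ball of Hijazi et al. We know of no published superpolynomial lower bound that holds for all separable reformulations of a convex quadratic constraint. Lower bounds against arbitrary polyhedral lifts are known for semidefinite constraints (Braun et al., 2015; Fawzi, 2021). Such bounds cannot hold for ellipsoids, which have the compact approximations of Ben-Tal and Nemirovski (2001). Our results thus separate separable reformulations exponentially from general lifts. The upper bound in our third result follows from a theorem of Tropp (2015), and our contribution there is the lower bound.

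Section 2 presents the main example. Sections 3 and 4 treat the number of terms and the condition number. Section 5 extends the lower bounds beyond sums of squares. Throughout, logarithms are in base 2, and $\|\cdot\|$ is the Euclidean norm or its operator norm.

## 2 Outer Approximation of a Sum of Squares

Given a reformulation with $m$ squares and nonempty finite sets $T_1,\dots,T_m\subset\mathbb R$, the outer approximation of the extended formulation is

$$\begin{array}{ll}
2\tau\,a_j^Tx-\tau^2\le \zeta_j, & \forall j\in\{1,\dots,m\},\ \forall\tau\in T_j,\\
\sum_{j=1}^m \zeta_j+c^Tx+c_0\le0, & x\in\{0,1\}^n .
\end{array}\tag{OA}$$

The tangent to $t^2$ at $\tau$ equals $t^2-(t-\tau)^2$. Hence a binary point $x$ extends to a solution of (OA) if and only if $q(x)\le \operatorname{err}(x)$, where

$$\operatorname{err}(x):=\sum_{j=1}^m\operatorname{dist}(a_j^Tx,T_j)^2. \tag{1}$$

A linearization point adds at most one element to each $T_j$. If (OA) is feasible whenever it has at most $K$ tangents per term, then more than $K$ linearization points are needed to prove that (BQ) is empty. This counts both the initial points and those generated by the iterations.

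For comparison, take a spectral decomposition. Split the range of each $a_j^Tx$ over the cube into $K$ equal intervals, and let $T_j$ consist of their midpoints. The range has length $\|a_j\|_1\le\sqrt{n\|Q\|}$, so

$$\operatorname{err}(x)\le n^2\|Q\|/(4K^2). \tag{2}$$

Any exponential example must therefore have binary points whose violation is exponentially small relative to $\|Q\|$.

We call a list of real numbers *$\delta$-separated* if every combination of them with coefficients in $\{0,\pm1\}$, not all zero, has absolute value at least $\delta$.

**Lemma 2.1.** *Suppose that $d$ entries of $b\in\mathbb R^p$ are $\delta$-separated and that $|T|\le2^{d-1}$. For any $b_0\in\mathbb R$, the mean of $\operatorname{dist}(b^Tx+b_0,T)^2$ over $x\in\{0,1\}^p$ is at least $\delta^2/8$.*

*Proof.* Fix the other $p-d$ coordinates of $x$. The resulting $2^d$ values are pairwise at distance at least $\delta$. Each element of $T$ is at distance less than $\delta/2$ from at most one of them. So at least half of them are at distance $\delta/2$ or more from $T$. $\square$

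The extended formulation of Hijazi et al. succeeds because the squares defining the ball are aligned with the edges of the cube. We use two boxes, rotated so that no direction is aligned with both.

**Example 1** *Two boxes that no reformulation fits*

Let $d\ge2$ and $p=2d-1$. For $i,j\in\{1,\dots,p\}$, define

$$C_{ij}=\frac1{2i-2j+1},\qquad \omega_i=\prod_{l\ne i}\frac{2i-2l+1}{2i-2l},\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_p).$$

All the $\omega_i$ are positive, and $\omega_p\ge1$. We also set

$$\gamma=\frac1{p!\,((2p)!)^p},\qquad \alpha=\frac{8^dp^2}{\gamma},\qquad \Delta=\frac{\gamma\alpha}2,\qquad S=\operatorname{diag}(\alpha,\alpha^2,\dots,\alpha^p).$$

We first show that the columns of $C$ are orthogonal for the inner product given by $\Omega$.

**Lemma 2.2.** *We have $C^T\Omega C=\operatorname{diag}(\omega'_1,\dots,\omega'_p)$, with all $\omega'_j>0$.*

*Proof.* By partial fractions,

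$$\prod_{l=1}^p\frac{t-2l}{t-2l-1}=1+\sum_{i=1}^p\frac{\omega_i}{t-2i-1}.$$

Taking $t=2j$ gives $\sum_i\omega_iC_{ij}=1$ for every $j$. Since $C_{ij}-C_{ik}=2(j-k)C_{ij}C_{ik}$, it follows that $\sum_i\omega_iC_{ij}C_{ik}=0$ for $j\ne k$. The diagonal entries are sums of positive terms. $\square$

The next lemma is a quantitative uncertainty principle. Deducing such a principle from nonvanishing minors is a known argument; see Tao (2005).

**Lemma 2.3.** *Let $u\in\mathbb R^p$ with $\|u\|_\infty=1$. For $\xi=u$ or for $\xi=C^Tu$, there is a set $I$ of $d$ indices such that $|\xi_i|\ge\gamma$ for $i\in I$ and the numbers $\xi_i\alpha^i$, $i\in I$, are $\Delta$-separated.*

*Proof.* Stack the identity matrix on top of $C^T$, and let $G$ consist of any $p$ of the $2p$ rows. By Cauchy's determinant formula, every square submatrix of $C$ is nonsingular, and hence so is $G$. The matrix $(2p)!\,G$ is integral, so $|\det G|\ge((2p)!)^{-p}$. The entries of $G$ lie in $[-1,1]$, so its cofactors are at most $(p-1)!$ in absolute value. Cramer's rule now gives $\|Gu\|_\infty\ge\gamma$.

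Thus at most $p-1$ of the $2p$ entries of $u$ and $C^Tu$ have absolute value below $\gamma$. At least $p+1=2d$ entries remain, and one of the two vectors contains $d$ of them.

All entries satisfy $|\xi_l|\le p$. A nonzero $\{0,\pm1\}$-combination of the chosen numbers, with largest index $i$, therefore has absolute value at least

$$\gamma\alpha^i-p\sum_{l<i}\alpha^l\ \ge\ \alpha^{i-1}(\gamma\alpha-2p)\ \ge\ \Delta. \qquad\square$$

We now define the constraint. The binary vector $v$ consists of $x,y\in\{0,1\}^p$, a switch $z$, and the $L=\lceil\log 2d\rceil$ binary digits of each of two slacks $s_1,s_2$. Its dimension is $n=4d+2L-1$. Since $2^L\le4d\le n$, we have $2^d\ge2^{n/4}/\sqrt n$. Put

$$w=Sx+CSy,\qquad r_1=\sum_ix_i+s_1-pz,\qquad r_2=\sum_iy_i+s_2-p(1-z).$$

With $M=\sum_i\alpha^{2i}(\omega_i+\omega_i')$, let

$$q_0(v)=w^T\Omega w-\sum_{i=1}^p\alpha^{2i}(\omega_ix_i+\omega'_iy_i)+M(r_1^2+r_2^2).$$

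This is a convex quadratic function whose rational coefficients can be computed in time polynomial in $n$.

At a binary point with $(r_1,r_2)\ne0$, the choice of $M$ gives $q_0\ge0$. At a binary point with $r_1=r_2=0$, either $y=0$ or $x=0$, and then $q_0=0$ by Lemma 2.2. Hence the constraint $q_0+1\le0$ has no binary solution.

Let $Z_1$ and $Z_2$ be the sets of binary solutions of $r_1=r_2=0$ with $z=1$ and $z=0$, respectively. The set $Z_1$ has exactly one point for each $x\in\{0,1\}^p$, at which $w=Sx$. The set $Z_2$ has exactly one point for each $y\in\{0,1\}^p$, at which $w=CSy$. These are the two boxes.

**Theorem 2.4.** *For every reformulation of $q_0+1\le0$ with any number of squares, (OA) is feasible if it has at most $2^{d-1}$ tangents per term. Proving infeasibility therefore takes more than $2^{n/4}/(2\sqrt n)$ linearization points.*

*Proof.* Let $\bar r_1,\bar r_2$ be the linear parts of $r_1,r_2$. A reformulation satisfies

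$$\sum_j(a_j^Tv)^2=w^T\Omega w+M(\bar r_1^2+\bar r_2^2)\qquad\forall v\in\mathbb R^n.$$

Each $a_j^Tv$ vanishes whenever $w$, $\bar r_1$ and $\bar r_2$ all vanish. We can thus write

$$a_j^Tv=u_j^Tw+\beta_j\bar r_1+\beta_j'\bar r_2. \tag{3}$$

On the real subspace $\bar r_1=\bar r_2=0$, the vector $w$ takes every value in $\mathbb R^p$: choose $y=0$, $z=s_2=0$ and $s_1=-\sum_i x_i$. Hence $\sum_ju_ju_j^T=\Omega$, and $\sum_j\|u_j\|_\infty^2\ge\omega_p\ge1$.

Up to a constant, $a_j^Tv$ equals $\sum_i(u_j)_i\alpha^ix_i$ on $Z_1$ and $\sum_i(C^Tu_j)_i\alpha^iy_i$ on $Z_2$. By Lemmas 2.3 and 2.1, the mean of $\operatorname{dist}(a_j^Tv,T_j)^2$ over one of these two sets is at least $\Delta^2\|u_j\|^2_\infty/8$.

Summing over $j$, the means of $\operatorname{err}$ over $Z_1$ and $Z_2$ add up to at least $\Delta^2/8\ge2$. So some $v\in Z_1\cup Z_2$ satisfies $\operatorname{err}(v)\ge1=q_0(v)+1$. $\square$

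The theorem also covers decompositions into convex quadratic blocks of any rank, because a tangent plane to a block is a sum of tangents to its squares. The next lemma shows that the singularity of the matrix in Example 1 is inessential.

**Lemma 2.5.** *Let $f$ be a convex quadratic function that is nonnegative on $\{0,1\}^n$, and let $\theta>0$. Suppose that every reformulation of $f$ with squares, with at most $K$ tangents per term, has error at least $\theta$ at some binary zero of $f$. Then*

$$q(x)=f(x)+\frac\theta{4n}\sum_i(x_i^2-x_i)+\frac\theta4$$

*is strictly convex and positive on $\{0,1\}^n$, and every system (OA) for $q$ with at most $K$ tangents per term is feasible.*

*Proof.* Only the last claim needs proof. Let $Q_0$ be the matrix of $f$ and let $\rho=\theta/(4n)$. Take a reformulation of $q$, and let $A$ have rows $a_j^T$, so that $A^TA=Q_0+\rho I$. The matrix $U=A(Q_0+\rho I)^{-1/2}$ has orthonormal columns. Hence $B=UQ_0^{1/2}$ satisfies $B^TB=Q_0$ and $\|A-B\|\le\sqrt\rho$.

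Let $T=T_1\times\dots\times T_m$. By assumption, some binary zero $x$ of $f$ has $\operatorname{dist}(Bx,T)\ge\sqrt\theta$. Then $\operatorname{dist}(Ax,T)\ge\sqrt\theta-\sqrt{\rho n}=\sqrt\theta/2$, so $\operatorname{err}(x)\ge\theta/4=q(x)$. $\square$

Applied to $f=q_0$ with $\theta=1$, the lemma yields an ellipsoid for which the bound of Theorem 2.4 holds. Dilating this ellipsoid by $1+\varepsilon$ about its center adds no binary point, for some $\varepsilon$ with $\log(1/\varepsilon)$ polynomial in $n$. Ben-Tal and Nemirovski (2001) give a lifted polyhedron with $O(n\log(1/\varepsilon))$ inequalities whose projection lies between an ellipsoid and this dilation. A general lift of polynomial size thus certifies infeasibility, although no lift of the form (OA) of that size does.

## 3 The Number of Terms

Example 1 is badly conditioned. For well-conditioned matrices good reformulations exist, but they need many terms.

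Let $\mathcal Q_n$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[1/2,3/2]$. For $m\ge n$, let $K(n,m,\varepsilon)$ be the least $K$ such that every $Q\in\mathcal Q_n$ has a reformulation with at most $m$ squares and at most $K$ tangents per term for which $\operatorname{err}\le\varepsilon$ on $\{0,1\}^n$. When $\varepsilon=0$, (OA) is an exact formulation of (BQ) for all $c$ and $c_0$.

**Theorem 3.1.**

*(i) There are absolute constants $c_1,c_2>0$ such that, for $m\ge n\ge2$, $0<\varepsilon\le1$ and $\Lambda=\min\{n,\log(1/\varepsilon)\}$,*

$$n^{-c_2}\,2^{c_1n\Lambda/m}\ \le\ K(n,m,\varepsilon)\ \le\ n^{c_2}\,2^{4n\Lambda/m}.$$

*(ii) For $m>2n$,*

$$2^{n(n+1)/(2m)}\ \le\ K(n,m,0)\ \le\ \max\{24n^2,\ 4\cdot2^{n^2/(2m-4n)}\}.$$

In particular, exact formulations with polynomially many tangents require $\Theta(n^2/\log n)$ squares in the worst case over $\mathcal Q_n$.

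### 3.1 Rounded and Sparse Reformulations

A linear form takes few values on the binary points if it is sparse, or if it is a multiple of a short integer vector. We use both kinds of terms.

**Lemma 3.2.** *Let $\sigma>0$ and $H\ge1$, and let $E$ be symmetric with $\|E\|\le\sigma$. Then $E=A^TA-\sigma I+E'$, where $\|E'\|\le2\sigma/H$ and each of the $n$ rows of $A$ takes at most $3n^{3/2}H$ values on $\{0,1\}^n$.*

*Proof.* Let $B=(E+\sigma I)^{1/2}$, so that $\|B\|\le\sqrt{2\sigma}$. Obtain $A$ by rounding each entry of $B$ to the nearest multiple of $h=\sqrt\sigma/(nH)$. Then $\|A-B\|\le\sqrt\sigma/(2H)$, and

$$\|B^TB-A^TA\|\le\sqrt2\,\sigma/H+\sigma/(4H^2)\le2\sigma/H.$$

A row of $A$ has $\ell_1$-norm at most $\sqrt n\|A\|\le2\sqrt{n\sigma}$. Its values are multiples of $h$, so there are at most $2n^{3/2}H+1$ of them. $\square$

*Proof of the upper bound in (ii).* Apply the lemma to $Q-I$ with $\sigma=1/2$ and $H=8\sqrt n$. This gives

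$$Q=A^TA+\tfrac12I+E,\qquad\|E\|\le1/(8\sqrt n),$$

where each row of $A$ takes at most $24n^2$ values.

Let $d=\lceil n^2/(2m-4n)\rceil$. Split the indices into consecutive blocks of size $d$, the last one possibly smaller. For each block $J$ and each $i>\max J$, let $f_{iJ}$ be column $i$ of $E$ with the entries outside $J$ set to zero. With $e_i$ the $i$-th unit vector, put

$$a_{iJ}=e_i/\sqrt{8n}+\sqrt{8n}\,f_{iJ}.$$

There are $\sum_{k\ge1}\max\{n-kd,0\}\le n^2/(2d)\le m-2n$ such vectors.

The matrix $\sum a_{iJ}a_{iJ}^T$ agrees with $E$ outside the diagonal blocks. On block $J$, it is the sum of a diagonal matrix of norm at most $1/8$ and of $8n\sum_if_{iJ}f_{iJ}^T$, whose norm is at most $8n\|E\|^2\le1/8$. The diagonal blocks of $E$ also have norm at most $1/8$. Thus $\frac12I+E-\sum a_{iJ}a_{iJ}^T$ is block diagonal and positive definite. We write it with $n$ squares, each supported in one block.

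In total we have used at most $m$ squares. Apart from the rows of $A$, each linear form has at most $d+1$ nonzero coefficients, and so takes at most $2^{d+1}$ values. Placing a tangent at every value makes the error zero. $\square$

*Proof of the upper bound in (i).* If $m<3n$, a spectral decomposition and (2) give $K\le\min\{2^n,\lceil n/\sqrt\varepsilon\rceil\}\le2n\,2^\Lambda$, which suffices. If $m\ge3n$ and $\Lambda=n$, we use (ii).

In the remaining case, let $k=\lfloor m/n\rfloor-2\ge m/(4n)$. Set $H=8(n/\varepsilon)^{1/k}$ and $\sigma_i=\frac12(2/H)^i$. Starting from $E_0=Q-I$, apply Lemma 3.2 $k$ times to obtain

$$Q=\sum_{i=0}^{k-1}A_i^TA_i+\Big(1-\sum_{i=0}^k\sigma_i\Big)I+(E_k+\sigma_kI),\qquad\|E_k\|\le\sigma_k.$$

The middle coefficient is positive, since $\sum_i\sigma_i\le2/3$. The first two parts give $(k+1)n$ squares, each of which is exact with at most $3n^{3/2}H\le24n^{5/2}\varepsilon^{-4n/m}$ tangents.

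The last part is positive semidefinite, with norm at most $2\sigma_k\le\varepsilon/n$. We write it with $n$ squares and take $T_j=\{0\}$ for each. The error is then $x^T(E_k+\sigma_kI)x\le\varepsilon$, and the number of squares is $(k+2)n\le m$. $\square$

### 3.2 Lower Bounds

*Proof of the lower bound in (ii).* Zero error requires $T_j$ to contain every value of $a_j^Tx$. Let $d_j$ be the dimension over $\mathbb Q$ of the span of the entries of $a_j$. Then $|T_j|\ge2^{d_j}$, and $a_j$ lies in a rational subspace of dimension $d_j$.

The matrices $\sum_ja_ja_j^T$ with $\sum_jd_j<n(n+1)/2$ therefore lie in countably many polynomial images of spaces of dimension less than $n(n+1)/2$. They form a null set. For almost every $Q\in\mathcal Q_n$, every reformulation with at most $m$ squares thus has some $d_j\ge n(n+1)/(2m)$. $\square$

For (i) we prove a stronger statement, in which the tangents are needed just to prove that one ellipsoid contains no binary point.

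**Example 2** *A slightly perturbed ball*

Let $n=2p$, and let $\ell$ be an integer with $8\log n\le\ell\le n$. Put $\delta=2^{-\ell}$ and $\eta=\delta^2/9$. Let $\mathcal W$ be the set of $p\times p$ matrices whose entries are multiples of $n^2\delta$ in $[0,n^{-2}]$. For $W\in\mathcal W$, consider

$$\sum_{i=1}^p\Big(x_i-\frac12\Big)^2+\sum_{i=1}^p\Big(y_i-\frac12\Big)^2+2x^TWy\ \le\ \frac n4-\eta. \tag{4}$$

The coefficients have $O(\ell)$ bits, and the eigenvalues are within $1/(2n)$ of 1. Every binary point violates (4) by at least $\eta$. The violation is exactly $\eta$ when $x=0$ or $y=0$.

**Theorem 3.3.** *For all but a fraction at most $n^22^{-n^2\ell/40}<1$ of the matrices $W\in\mathcal W$, the following holds for every $m$. Any reformulation of (4) with $m$ squares and at most $\frac14\,2^{n\ell/(40m)}$ tangents per term has error greater than $\eta$ at a binary point with $x=0$ or $y=0$. In particular, (OA) is feasible.*

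The proof is a counting argument. It describes a vector through a maximal separated set of entries, as is done with dissociated sets in additive combinatorics (Tao and Vu, 2006).

*Proof.* Each entry of $W$ has at least $2^\ell/n^4\ge2^{\ell/2}$ possible values, so $|\mathcal W|\ge2^{n^2\ell/8}$.

Fix $m$ and let $d=\lfloor n\ell/(40m)\rfloor$. If $d=0$, the statement allows no tangents and is vacuous. Otherwise $m\le md\le n^2/40$, and the allowed number of tangents is at most $2^{d-1}$. We count the matrices $W$ for which such a reformulation has error at most $\eta$ at all binary points with $x=0$ or $y=0$.

Write $a_j=(b_j,b'_j)$, so that $W=\sum_jb_j{b'_j}^T$. The diagonal entries of $Q$ equal 1, so all entries of $a_j$ lie in $[-1,1]$. Let $b$ be any of the $2m$ vectors $b_j,b'_j$. Since $\delta^2/8>\eta$, Lemma 2.1 shows that a maximal $\delta$-separated set of entries of $b$ has at most $d-1$ elements. By maximality, each other entry is within $\delta$ of a $\{0,\pm1\}$-combination of these.

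Round the selected entries toward zero to multiples of $\delta$. We obtain $\|b-\tilde b\|_\infty\le d\delta$ for a vector

$$\tilde b=R\beta,\qquad R\in\{0,\pm1\}^{p\times d},\quad\beta\in(\delta\mathbb Z\cap[-1,1])^d.$$

The number of such vectors is at most $(3^{p+1}2^\ell)^d\le2^{2nd}$, as $p\ge4$ and $\ell\le n$. So there are at most $2^{4nmd}\le2^{n^2\ell/10}$ possibilities for $\tilde W=\sum_j\tilde b_j{\tilde b_j'}^T$.

Each entry of $W-\tilde W$ has absolute value at most

$$m(2d\delta+d^2\delta^2)\le3md\delta<n^2\delta/2.$$

Hence $\tilde W$ determines $W$. Summing over at most $n^2$ values of $m$ gives at most $n^22^{n^2\ell/10}$ exceptional matrices. $\square$

With $\ell=m=n$, a spectral decomposition of (4) needs more than $\frac142^{n/40}$ linearization points, whereas two suffice when $W=0$.

*Proof of the lower bound in (i).* Let $n$ be even and take $\ell=\lfloor\Lambda/2\rfloor-2$, so that $4^{-\ell}/9\ge\varepsilon$. If $\ell\ge8\log n$, Theorem 3.3 gives the bound with $c_1=1/80$. Otherwise $\Lambda=O(\log n)$, and the bound follows from $K\ge1$ for a large enough $c_2$. For odd $n$, appending a diagonal entry 1 shows that $K(n,m,\varepsilon)\ge K(n-1,m,\varepsilon)$, and we adjust the constants. $\square$

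## 4 The Condition Number

We now allow any number of squares, and let $Q$ be positive definite with condition number $\kappa$. By Theorem 1.1 of Tropp (2015), $Q$ is a positive combination of at most $n(n+1)/2$ matrices $zz^T$, with $z\in\mathbb Z^n$ and $\|z\|_\infty\le1+\sqrt{n\kappa}$. Each $z^Tx$ takes at most $3n^{3/2}\sqrt\kappa$ values on $\{0,1\}^n$, so that many tangents per term make (OA) exact.

A second upper bound comes from (2). If $q\ge\varepsilon\|Q\|$ at all binary points, a uniform grid of $\lceil n/\sqrt\varepsilon\rceil$ points per term proves infeasibility.

Tropp shows that his dependence on $\kappa$ is optimal for integer factorizations. This leaves open whether real vectors or better placed tangents could prove infeasibility with fewer cuts. The next example rules this out. It places binary points on a parabola, in the spirit of the parametric 0-1 example of Carstensen (1983).

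**Example 3** *Binary points on a parabola*

For $k\ge2$, take binary variables $x_i$ for $0\le i<k$, and $y_{il},z_{il}$ for $0\le i<l<k$. There are $n=k^2$ variables in all. Put

$$t=\sum_i2^ix_i,\qquad s=\sum_i4^ix_i+\sum_{i<l}2^{i+l+1}y_{il},\qquad r_{il}=x_i+x_l-2y_{il}-z_{il},$$

and let $f=t^2-s+4^k\sum_{i<l}r_{il}^2$. Each binary $x$ extends to exactly one binary point with all $r_{il}=0$. At that point $y_{il}=x_ix_l$, so $s=t^2$ and $f=0$. At all other binary points $f>0$, because $s<4^k$. Let $q$ be obtained from $f$ as in Lemma 2.5, with $\theta=1/8$.

**Theorem 4.1.** *Let $Q$ be the matrix of $q$, let $\kappa$ be its condition number, and let $\varepsilon\|Q\|$ be the minimum of $q$ over the binary points. Then $\kappa\ge4^{\sqrt n}$ and $0<\varepsilon\le4^{-\sqrt n}$. For every reformulation with any number of squares, (OA) is feasible if the number of tangents per term is at most*

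$$\max\left\{\frac{\sqrt\kappa}{24n},\ \frac1{24\sqrt{n\varepsilon}}\right\}.$$

*Proof.* Consider a reformulation of $f$. As in (3), each of its linear forms equals $\beta_jt$ on the subspace where all $r_{il}$ vanish, and $\sum_j\beta_j^2=1$. The $k$ numbers $\beta_j2^i$ are $|\beta_j|$-separated. By Lemma 2.1, with at most $2^{k-1}$ tangents per term, the mean error over the binary zeros of $f$ is at least $1/8$. Lemma 2.5 then shows that (OA) for $q$ is feasible with at most $2^{k-1}$ tangents per term.

The matrix of $f$ is singular, has a diagonal entry $4^k$, and has trace $(4^k-1)/3+7\cdot4^k\binom k2$. Therefore $\lambda_{\min}(Q)=1/(32n)$ and $4^k\le\|Q\|\le4n\,4^k$. The minimum of $q$ over the binary points is $1/32$. It follows that

$$4^k\le\kappa\le128n^24^k,\qquad 4^k\le1/\varepsilon\le128n\,4^k.$$

Both quantities in the maximum are thus at most $2^{k-1}$. $\square$

Here $n$ is polylogarithmic in $\kappa$ and in $1/\varepsilon$. So neither exponent $1/2$ can be lowered at the cost of a factor polynomial in $n$. In terms of the relative violation alone, spectral decomposition with a uniform grid is optimal in the worst case, up to such a factor.

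## 5 Extension to General Convex Terms

We now allow terms other than squares, and require the identity with $q$ only on the unit cube. Each term is replaced by the maximum of one or more affine minorants, which we call *cuts*. As before, a binary point $v$ satisfies the relaxed constraint if and only if the errors of the terms at $v$ add up to at least $q(v)$.

### 5.1 Arbitrary Univariate Functions

We first return to Example 1, with the full definition of separability used by Hijazi et al.

**Theorem 5.1.** *Suppose that $q_0(v)+1=\sum_{j=1}^mg_j(a_j^Tv)$ on $[0,1]^n$, up to an affine function, where $a_j\neq0$ and $g_j$ is continuous and convex on the range $I_j$ of $a_j^Tv$. Any outer approximation of this reformulation with at most $2^{d-2}$ cuts in total is feasible. Proving infeasibility therefore takes more than $2^{n/4}/(4\sqrt n)$ cuts.*

*Proof.* Merge terms with parallel directions. A sum of convex piecewise linear functions of one variable has no more pieces than the summands together, so the number of cuts does not grow. We may thus assume that the $a_j$ are pairwise nonparallel. Note that $m\le2^{d-2}$.

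A standard argument on ridge functions (see Buhmann and Pinkus, 1999) shows that each $g_j$ is a polynomial. For each $l\ne j$, differentiate the identity, in the sense of distributions, along a vector orthogonal to $a_l$ but not to $a_j$. Then differentiate three more times along $a_j$. This gives $g_j^{(m+2)}=0$ in the interior of $I_j$, so $g_j''$ is a polynomial of degree less than $m$.

We have $\sum_jg_j''(a_j^Tv)\,a_ja_j^T=2Q$ on the cube. If $g_j$ is not affine, $a_j$ is therefore orthogonal to the kernel of $Q$, and (3) applies. Restricting to directions with $\bar r_1=\bar r_2=0$ and taking traces, we obtain

$$\sum_jg_j''(a_j^Tv)\,\|u_j\|^2=2\omega\qquad\forall v\in[0,1]^n, \tag{5}$$

where $\omega=\operatorname{tr}\Omega\ge1$. The sum runs over the nonaffine terms with $u_j\neq 0$, which we rescale so that $\|u_j\|_\infty=1$. For these terms, (5) gives $0\le g_j''\le2\omega$ on $I_j$.

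On $Z_1\cup Z_2$ we have $a_j^Tv=u_j^Tw+\tau_j$, with the same constant $\tau_j$ for both boxes. Evaluating (5) at a point of $Z_1$ with $w=0$ gives an index $j$ with $g_j''(\tau_j)\ge2\omega/(mp)$. Apply Lemma 2.3 to $u_j$ to obtain $\xi$ and $I$, and let $i^*=\max I$. We work in $Z_1$ if $\xi=u_j$, and in $Z_2$ otherwise.

The interval $I_j$ contains $\tau_j$ and $\tau_j+\xi_{i^*}\alpha^{i^*}$, so its length is at least $\gamma\alpha^{i^*}$. Markov's inequality states that a polynomial $\varphi$ of degree at most $m$ satisfies $\max|\varphi'|\le2m^2\max|\varphi|/\lambda$ on an interval of length $\lambda$. Thus

$$|g_j'''|\le4m^2\omega/(\gamma\alpha^{i^*})\quad\text{on } I_j.$$

Consider the $2^{d-1}$ points of the chosen box whose vector $x$ (or $y$) is supported in $I\setminus\{i^*\}$. The values of $a_j^Tv$ at these points span an interval $J\subseteq I_j$ that contains $\tau_j$ and lies within $2p\alpha^{i^*-1}$ of it. Since $\gamma\alpha=8^dp^2\ge8m^3p^2$, we have on $J$

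$$g_j''\ \ge\ \frac{2\omega}{mp}-\frac{8pm^2\omega}{\gamma\alpha}\ \ge\ \frac1{mp}.$$

For each cut $\psi$ of $g_j$, let $\tau_\psi$ minimize $g_j-\psi$ on $J$. By strong convexity, $g_j(t)-\psi(t)\ge(t-\tau_\psi)^2/(2mp)$ for $t\in J$. Apply Lemma 2.1 to the $d-1$ remaining entries and the set of points $\tau_\psi$. At one of our points, the error of term $j$ is at least $\Delta^2/(16mp)\ge1$. The other errors are nonnegative and $q_0+1=1$ there, so this point is feasible. $\square$

### 5.2 Several Reformulations at Once

One can also impose several reformulations of the same constraint. In Example 1, each box could then be given its own. A variant of Example 3 resists this as well, even when the terms are arbitrary multivariate convex functions, at a small cost in the exponent.

Schönhage and Strassen (1971) give Boolean circuits of size $O(k\log k\log\log k)$ for multiplying $k$-bit integers. Take such a circuit, with AND and NOT gates, that computes the $2k$ digits of $s=t^2$ from the $k$ digits of $t$. In binary variables, a NOT gate is the equation $x+y=1$, and an AND gate is the equation $x+x'-2y-z=0$ with one additional variable $z$.

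We obtain an integral system $Fv=b$ in $n=O(k\log k\log\log k)$ binary variables. It has exactly one solution $v_t$ for each $t\in\{0,\dots,2^k-1\}$. Define

$$q(v)=t^2-s+4^k\|Fv-b\|^2+\eta,\qquad\eta=2^{-k-2}.$$

Then $q\ge\eta$ at all binary points, with equality at each $v_t$.

**Theorem 5.2.** *Take any number of decompositions of $q$ into finite sums of continuous convex functions on $[0,1]^n$, and impose an outer approximation of each. If the resulting system has no binary solution, then it has at least $2^k=2^{\Omega(n/(\log n\log\log n))}$ cuts in total.*

*Proof.* Consider one decomposition $q=\sum_{j=1}^mg_j$, with $K_j$ cuts for $g_j$. It suffices to show that it excludes at most $\sum_jK_j$ of the points $v_t$. This is clear if $m\ge2^k$, so assume $m<2^k$.

On the polytope $P=\{v\in[0,1]^n:Fv=b\}$, the function $q-t^2$ is affine. Hence both $g_j$ and $t^2-g_j$ are convex on $P$. Choose affine coordinates on $P$ with $t$ as the first. In the relative interior, the distributional Hessian of $g_j$ lies between zero and the Hessian of $t^2$, so only its $(t,t)$ entry can be nonzero. By continuity, on all of $P$, $g_j$ is the sum of a function $h_j(t)$ and an affine function.

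Let $t_1<\dots<t_r$ be the values for which $v_t$ is excluded, and suppose that $r>\sum_jK_j$. At each excluded point, the error of each term is less than $\eta$. For each $j$, assign to every $t_i$ a cut of $g_j$ that attains the maximum at $v_{t_i}$. Call $i<r$ *last for $j$* if no larger excluded value is assigned the same cut. At most $K_j-1$ indices are last for $j$. Hence some $i<r$ is last for no $j$.

For each $j$, there is then a cut $\psi$ assigned both to $t_i$ and to some $t'\ge t_i+1$. By convexity, $0\le g_j-\psi<\eta$ on the segment from $v_{t_i}$ to $v_{t'}$. On this segment, $g_j-\psi$ is $h_j(t)$ plus an affine function of $t$. Therefore

$$h_j(t_i)-2h_j(t_i+\tfrac12)+h_j(t_i+1)<2\eta.$$

The left-hand sides add up to the same second difference of $t^2$, which is $1/2$. This gives $1/2<2m\eta<1/2$, a contradiction. $\square$

## 6 Conclusion

Separable reformulation removes the exponential behavior of outer approximation on the ball of Hijazi et al., but it cannot do so for all convex quadratic constraints. For well-conditioned matrices, redundancy helps: about $n^2/\log n$ squares make polynomially many tangents exact on the binary points, while the $n$ squares of a spectral decomposition can need exponentially many. These results concern exact or high-accuracy solution. At a fixed relative tolerance, (2) already gives a polynomial bound.

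Three questions remain open. We do not know the best constant in the exponent of Theorem 2.4, which lies between $1/4$ and $1$. We do not know whether Theorem 5.2 holds with $2^{\Omega(n)}$ cuts. Finally, our bounds concern decompositions into sums. They do not cover nested conic formulations such as the tower of variables studied by Vielma et al. (2017), and it would be useful to know whether those have the same worst case.
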